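\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf X}
\newcommand{\tX}{\tilde{\mathbf X}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\tO}{\tilde O}

\title{\bf Minimax Efficiency for Joint Quantile and Expected Shortfall Regression with Heterogeneous Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-step estimators and score tests for expected shortfall regression can fall short of the efficiency bound of the joint linear model for the quantile and the expected shortfall. We determine how large the loss can be and how much of it any method can recover. We consider independent data, a fixed probability level, and conditional tails whose local Pareto index varies arbitrarily with the covariates within an interval $[\xi_0,\xi_1]\subset[-1,1/2)$. The gap between the quantile and the expected shortfall is bounded above and below, and the design is well conditioned with at most polylogarithmic dimension. Weighting the second step by the inverse squared gap gives a covariance matrix within an explicit, sharp, dimension-free factor $R$ of the bound. If the covariate distribution has no atoms, then no estimator or test can guarantee a smaller factor uniformly over the model. For log-concave densities and quantiles below the mode, the minimax efficiency $1/R$ exceeds $5/8$, and it tends to $0.625\ldots$ as the level tends to zero. With $k=O(\log n)$ independent balanced binary covariates, the bound is uniformly attainable if and only if $2^k=o(n)$, and the full factor $R$ is lost when $2^k/n\to\infty$.
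\end{abstract}

\section{Introduction}\label{sec:intro}

The expected shortfall (ES) of an outcome is its mean below a given quantile. It is a standard measure of financial risk, and it is also used to detect treatment effects that appear only in a tail. Few observations fall in the tail, so the efficiency of an ES procedure matters in practice, especially after adjustment for covariates.

Fissler and Ziegel (2016) showed that the quantile and the ES jointly minimize an expected loss, and Dimitriadis and Bayer (2019) built a regression method on this fact. Peng and Wang (2022) proposed fitting the quantile first and the ES second. They proved that this loses nothing asymptotically relative to joint minimization, and they derived a score test and its local power. We ask how far their variance and their power can be improved in the same joint linear model.

Two benchmarks are known. The first is the variance under optimal weights. It is shared by the weighted two-step estimator of Barendse (2020) and the weighted i-Rock estimator of Li, Zhang and He (2026); see Cai, Tan and He (2026) for weighting in an autoregressive model. The second is the efficiency bound for conditional moment restrictions (Chamberlain, 1987). Dimitriadis, Fissler and Ziegel (2022), the closest earlier work, proved that even the best loss-based estimator can miss this bound, and they illustrated this ``efficiency gap'' numerically. Both benchmarks involve unknown functions of the covariates. To our knowledge, the largest possible size of the gap has not been determined. Nor has it been determined how closely a feasible method can be guaranteed to approach either benchmark.

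We answer both questions when the local Pareto index of the conditional tail lies in an interval $[\xi_0,\xi_1]\subset[-1,1/2)$, under the design and scale conditions of Section~\ref{sec:model}. No smoothness in the covariates is assumed. First, we find the sharp constants that relate the two benchmarks and the variance of a simple weighted two-step estimator. At level $\tau$, the ratio of the two benchmarks is always below $4-3\tau$, and it is below $5-2\sqrt3$ when $[\xi_0,\xi_1]=[-1,0]$. Second, we prove a matching lower bound for \emph{all} estimators and tests. When every covariate value has probability $o(1/n)$, the simple estimator and its score test are asymptotically minimax relative to both benchmarks, including the constant. Third, we construct a uniformly efficient estimator when the covariates take $o(n)$ values. For independent balanced binary confounders, the transition occurs at $\log_2 n$ confounders.

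Several ingredients are borrowed. Our weights are the optimal ones for a location-scale model and are in the spirit of the pseudo-efficient losses of Dimitriadis, Fissler and Ziegel (2022). Li, Zhang and He (2026) also use the gap between the quantile and the ES as a proxy for tail dispersion. What we add is the guarantee outside location-scale models and its optimality. Worst-case efficiency constants go back to Hodges and Lehmann (1956). Our comparison with optimal weights is an instance of the Kantorovich inequality (see Marshall and Olkin, 1990), whose linearization argument we extend to the efficiency bound. The observation that information bounds need not be uniformly attainable, and the device of randomizing a nuisance function over small cells, appear in Ritov and Bickel (1990) and Robins and Ritov (1997).

Section~\ref{sec:method} presents the method and the upper and lower bounds. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

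\section{Proposed Method and Its Optimality}\label{sec:method}

\subsection{Joint regression model}\label{sec:model}

Fix $0<\tau<\bar\tau<1$ and $-1\le\xi_0<\xi_1<1/2$. Let $\mathcal F$ be the class of distributions whose quantile function has derivative $1/J$ on $(0,\bar\tau)$, where $J$ is positive and continuous and
\begin{equation}\label{eq:class}
J(u)/u^{1+\xi_0}\ \text{is nondecreasing},\qquad J(u)/u^{1+\xi_1}\ \text{is nonincreasing}.
\end{equation}
For a distribution $F$ with a smooth density $f$, this says that the local Pareto index $Ff'/f^2-1$ lies in $[\xi_0,\xi_1]$ below the $\bar\tau$th quantile. The reflected generalized Pareto distribution (GPD) with index $\xi$ has $J(u)\propto u^{1+\xi}$ on $(0,1)$. The interval $[-1,0]$ covers every log-concave density that is nondecreasing up to its $\bar\tau$th quantile. For $\bar\tau\le1/2$, the interval $[-1,1/d]$ covers Student's $t_d$ with $d>2$; see Laha, Miao and Wellner (2021) for related classes.

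We observe $n$ independent copies of $(Y,\X)$, where $\X\in\mathbb R^p$ has distribution $\mu_n$ and $p$ may depend on $n$. For a fixed $M\ge3$, we assume the following.
\begin{enumerate}
\item[A1] The first coordinate of $\X$ is one, and $\|\X\|\le(\log n)^M$. For all unit vectors $a$, we have $E(a'\X)^2\ge1/M$ and $E(a'\X)^4\le M$.
\item[A2] $Q_\tau(Y|\X)=\X'\bt^q$ and $ES_\tau(Y|\X)=\X'\bt^e$. The gap $\phi(\X)=\X'(\bt^q-\bt^e)$ lies in $[1/M,M]$.
\item[A3] The conditional distribution of $Y$ given $\X$ belongs to $\mathcal F$.
\end{enumerate}
For a given $\mu_n$ satisfying A1, let $\mathcal P_n$ be the set of laws satisfying A2 and A3. The parameter of interest $\bt^e_2$ consists of the last $p_2<p$ coordinates of $\bt^e$, with $p_2$ fixed. The subscript $22$ denotes the corresponding block of a matrix.

Write $c_\tau=(1-\tau)/\tau$ and $\tX=\X/\phi(\X)$. The shape of the tail enters through two scale-free quantities,
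\[
\kappa(\X)=\frac{\phi(\X)f_{Y|\X}(\X'\bt^q)}{\tau},\qquad
\nu(\X)=\frac{\operatorname{Var}(Y\mid Y\le \X'\bt^q,\X)}{(1-\tau)\phi(\X)^2}.
\]
Let $\epsilon=(Y-\X'\bt^q)/\phi(\X)$, and define
\[
m_1(y)=1-\frac{I(y\le0)}\tau,\qquad m_2(y)=\frac{(1+y)I(y\le0)}\tau,\qquad m_+(y)=1+\frac{\min(y,0)}\tau,
\]
so that $m_+=m_1+m_2$. Given $\X$, the variables $m_1(\epsilon)$ and $m_2(\epsilon)$ are centered and uncorrelated, with variances $c_\tau$ and $c_\tau\nu$. The optimal-instrument information $\mathcal I$ of these two moment restrictions is the quadratic form
\begin{equation}\label{eq:info}
(a,b)\longmapsto c_\tau^{-1}E\big\{(\kappa\tX'a)^2+(\tX'b-\kappa\tX'a)^2/\nu\big\},
\end{equation}
where $a$ and $b$ correspond to $\bt^q$ and $\bt^e$. The \emph{efficiency bound} $V_*$ is the block of $\mathcal I^{-1}$ for $\bt^e$.

A two-step estimator with weight function $\omega(\X)$ has asymptotic covariance
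\[
V_\omega=c_\tau\,E(\omega\X\X')^{-1}\,E\{\omega^2\phi^2(1+\nu)\X\X'\}\,E(\omega\X\X')^{-1}.
\]
Theorem 1 of Peng and Wang (2022) is the case $\omega=G_2^{(1)}(\X'\bt^e)$, where $G_2$ specifies the loss. The optimal weight is $1/\{\phi^2(1+\nu)\}$, and the \emph{gap weight} is $1/\phi^2$. They give, respectively,
\[
V_o=c_\tau\Big\{E\frac{\tX\tX'}{1+\nu}\Big\}^{-1},\qquad
V_g=c_\tau A^{-1}E\{(1+\nu)\tX\tX'\}A^{-1},\qquad A=E(\tX\tX').
\]

\subsection{Gap-weighted two-step estimation}\label{sec:est}

For $j=0,1$, put
\[
\kappa_j=\frac1{1-\xi_j},\qquad \nu_j=\frac1{(1-\tau)(1-2\xi_j)},\qquad s_j=1+\nu_j,\qquad\gamma_j=\kappa_js_j.
\]
Let $h(t;\kappa,\nu)=\kappa^2t^2+(1-\kappa t)^2/\nu$ and $h_j(t)=h(t;\kappa_j,\nu_j)$. For $w\in[0,1]$, let
\[
S(w)=(1-w)s_0+ws_1,\qquad H(w)=\min_t\{(1-w)h_0(t)+wh_1(t)\}.
\]
Our three constants are
\begin{equation}\label{eq:const}
R=\max_{0\le w\le1}S(w)H(w),\qquad
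K=\frac{(s_0+s_1)^2}{4s_0s_1},\qquad
\Gamma=1+\Big(\frac{\gamma_1-\gamma_0}{\gamma_1\sqrt{\nu_0}+\gamma_0\sqrt{\nu_1}}\Big)^2.
\end{equation}
They depend only on $(\tau,\xi_0,\xi_1)$. Matrix inequalities refer to the positive semidefinite order.

\begin{theorem}\label{thm:const}
Under A1--A3, we have $V_*\le V_o\le V_g$ and
\begin{equation}\label{eq:three}
V_g\le R\,V_*,\qquad V_g\le K\,V_o,\qquad V_o\le\Gamma\,V_*.
\end{equation}
\begin{itemize}
\item[(i)] If $\mu_n$ has no atoms, each inequality in \eqref{eq:three} is an equality for some law in $\mathcal P_n$.
\item[(ii)] We have $\Gamma<4-3\tau$. If $\xi_0=-1$ and $\xi_1\uparrow1/2$, then $\Gamma\to4-3\tau$, while $K$ and $R$ tend to infinity.
\item[(iii)] If $[\xi_0,\xi_1]=[-1,0]$, then $R<8/5$, $\Gamma<5-2\sqrt3$ and $K=1+\{3(2-\tau)(4-3\tau)\}^{-1}$. As $\tau\downarrow0$, we have $K\to25/24$, $\Gamma\to5-2\sqrt3$ and
\[
R\to1+\max_{0\le w\le1}\frac{w(1-w)(17+9w)}{6(1+w)}\approx1.5996.
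\]
\end{itemize}
\end{theorem}

The gap is a linear function of the regression coefficients, so $V_g$ can be reached without smoothing. First compute the ordinary quantile regression estimator $\hat\bt^q$, and set
\[
\hat Y_i=\X_i'\hat\bt^q+\tau^{-1}\min(Y_i-\X_i'\hat\bt^q,0).
\]
Then regress $\hat Y_i$ on $\X_i$ by least squares to obtain a pilot $\bar\bt^e$, and refit with the weights
\[
\hat\omega_i=\max\{\X_i'(\hat\bt^q-\bar\bt^e),\,1/n\}^{-2}
\]
to obtain $\hat\bt^e$. With $\hat A=n^{-1}\sum_i\hat\omega_i\X_i\X_i'$, define
\[
\hat V=\hat A^{-1}\Big\{\frac1n\sum_i\hat\omega_i^2(\hat Y_i-\X_i'\hat\bt^e)^2\X_i\X_i'\Big\}\hat A^{-1},\qquad
T_n=n\,(\hat\bt_2^e)'\hat V_{22}^{-1}\hat\bt^e_2.
\]
We reject $H_0:\bt_2^e=0$ when $T_n$ exceeds the upper $\alpha$ quantile $x_\alpha$ of $\chi^2_{p_2}$. The procedure does not use $\xi_0$, $\xi_1$, $\bar\tau$ or $M$.

\begin{theorem}\label{thm:clt}
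Assume A1. Along every sequence of laws in $\mathcal P_n$,
\[
\sqrt n\,V_{g,22}^{-1/2}(\hat\bt_2^e-\bt_2^e)\overset d\to N(0,I_{p_2}),\qquad \|\hat V-V_g\|=o_p(1).
\]
\end{theorem}

\begin{remark}
The statistic $T_n$ is also a score statistic. Split $\X$ into $(\mathbf W,\mathbf Z)$, with $\mathbf Z$ corresponding to $\bt^e_2$, and let $\mathbf Z_i^*$ be the residuals from the weighted regression of $\mathbf Z$ on $\mathbf W$. For any restricted estimate $b$, the normal equations give
\[
\sum_i\hat\omega_i\mathbf Z_i^*(\mathbf W_i'b-\hat Y_i)=-\Big(\sum_i\hat\omega_i\mathbf Z_i^*\mathbf Z_i^{*\prime}\Big)\hat\bt_2^e.
\]
The same identity holds for the score of Peng and Wang (2022), whose weights are evaluated at the unrestricted fit. Whenever that fit satisfies its first-order condition, their score statistic equals the Wald statistic formed from their two-step estimator and the same variance estimate.
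\end{remark}

\begin{remark}
No choice of $G_2$ has a guarantee that is free of $M$. Let $\X=(1,W,D)'$ and $Y=-1+(1+\rho W)(1+\epsilon)$, with $0<\rho<1$. Here $W$ is uniform on $[-1,1]$, $D$ is a random sign, $\epsilon$ has a law in $\mathcal F$ with quantile $0$ and ES $-1$, and the three are independent. The conditional ES is constant, so every $G_2$ gives constant weights. The variance for the coefficient of $D$ then exceeds the bound by the factor $E(\phi^2)E(\phi^{-2})=(1+\rho^2/3)/(1-\rho^2)$, which diverges as $\rho\uparrow1$. In this example $V_g=V_*$.
\end{remark}

\subsection{Lower bounds for estimators and tests}\label{sec:lower}

One might hope to remove the factor $R$ by estimating $\kappa(\cdot)$ and $\nu(\cdot)$. We now determine when this can be done uniformly.

Let the benchmark $B=B(P)$ be either $V_*$ or $V_o$, and write $\|d\|_B^2=n\,d'B_{22}^{-1}d$. A loss is a bounded, continuous, nondecreasing function $L:[0,\infty)\to[0,\infty)$. For an estimator $U_n$ and a test $\Phi_n$, define the worst-case risk and power
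\[
\mathcal R_n(L)=\sup_{P\in\mathcal P_n}E_PL(\|U_n-\bt_2^e\|_B),\qquad
\beta_n(\zeta)=\inf_{P\in\mathcal P_n:\ \|\bt_2^e\|_B^2\ge\zeta}E_P\Phi_n.
\]
We consider only tests that satisfy $\limsup_n\sup\{E_P\Phi_n:P\in\mathcal P_n,\ \bt_2^e=0\}\le\alpha$.

Let $N\sim N(0,I_{p_2})$, and let $\chi^2_{p_2}(\zeta)$ have noncentrality $\zeta$. We call a factor $r$ \emph{achievable} if some estimator and some test satisfy, for every loss and every $\zeta>0$,
\[
\limsup_n\mathcal R_n(L)\le EL(\sqrt r\|N\|),\qquad
\liminf_n\beta_n(\zeta)\ge P\{\chi^2_{p_2}(\zeta/r)>x_\alpha\}.
\]
We call it \emph{unavoidable} if all estimators and all tests satisfy, for every loss and every $\zeta>0$,
\[
\liminf_n\mathcal R_n(L)\ge EL(\sqrt r\|N\|),\qquad
\limsup_n\beta_n(\zeta)\le P\{\chi^2_{p_2}(\zeta/r)>x_\alpha\}.
\]
The competing procedures need not be regular, and they may use $\mu_n$ and the constants of the model.

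\begin{theorem}\label{thm:minimax}
Assume A1, and let $\eta_n=\sup_x\mu_n(\{x\})$.
\begin{itemize}
\item[(i)] Suppose that $n\eta_n\to0$, as holds when one covariate is continuous. Then $R$ is both achievable and unavoidable relative to $V_*$, and $K$ is both achievable and unavoidable relative to $V_o$. The estimator $\hat\bt_2^e$ and the test based on $T_n$ achieve both factors.
\item[(ii)] If $n\eta_n=O(1)$, some factor larger than one is unavoidable relative to $V_*$.
\item[(iii)] If $\mu_n$ is supported on $N_n=o(n)$ points, the factor one is achievable relative to $V_*$.
\end{itemize}
If $\xi_1\le0$, the lower bounds in (i) and (ii) remain valid when the conditional densities are known to be log-concave.
\end{theorem}

The lower bound rests on the fact that a mixture of two laws with a common quantile and a common ES has that same quantile and ES. We assign two tail shapes at random to small cells of the covariate space. The benchmark is computed from the true assignment, but the data behave like a sample from a location-scale model with the mixed shape. In that model the gap weights are efficient.

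The proofs apply along subsequences, which gives the following consequence.

\begin{corollary}
Let $\X$ consist of an intercept and $k$ independent symmetric signs, where $p_2\le k=O(\log n)$. Relative to $V_*$, the factor one is achievable over $\mathcal P_n$ if and only if $k-\log_2n\to-\infty$. If $k-\log_2n\to+\infty$, then $R$ is achievable and unavoidable.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:minimax} concerns guarantees that are uniform over the model. It does not exclude adaptation at each fixed law, as obtained for mean regression by Robinson (1987), or gains from additional smoothness in the covariates. On the other hand, some restriction on the tails is necessary. By Theorem~\ref{thm:const}(ii), when $n\eta_n\to0$ no finite factor is achievable over the union of our classes, although all their members have finite tail variance.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

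Table~\ref{tab} evaluates \eqref{eq:const} for three classes. The first includes normal and logistic errors. The second also includes the $t_3$ errors used by Peng and Wang (2022). The third ranges from exponential tails to Pareto tails with exponent four. In the first class at $\tau=0.1$, the gap weights retain about 95\% of the efficiency of the unknown optimal weights in the worst case. They retain about 63\% relative to the efficiency bound. With a continuous covariate, neither guarantee can be raised.

\begin{table}[h]
\centering
\caption{Worst-case efficiencies. The last three columns are limits of the fixed-level constants.}\label{tab}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{$\tau=0.1$}&\multicolumn{3}{c}{$\tau\downarrow0$}\\
$[\xi_0,\xi_1]$&$1/K$&$1/\Gamma$&$1/R$&$1/K$&$1/\Gamma$&$1/R$\\
\midrule
$[-1,0]$&0.955&0.665&0.635&0.960&0.651&0.625\\
$[-1,1/3]$&0.730&0.445&0.325&0.750&0.429&0.321\\
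$[0,1/4]$&0.957&0.925&0.885&0.960&0.921&0.884\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

Under A1--A3, replacing the loss-based weights of the two-step method by gap weights gives a dimension-free efficiency guarantee. When a covariate is continuous, this is the best guarantee available to any estimator or test. When the covariates take $o(n)$ values, the efficiency bound itself is attainable. For uniform designs whose number of support points is proportional to $n$, we have shown that some loss is unavoidable, but we have not found its exact size.

\section{Appendix}

\subsection{Properties of the tail class}

\begin{lemma}\label{lem:tail}
Every law in $\mathcal F$ has $(\kappa,\nu)\in\mathcal K=[\kappa_0,\kappa_1]\times[\nu_0,\nu_1]$, and the GPD with index $\xi_j$ has $(\kappa,\nu)=(\kappa_j,\nu_j)$. Uniformly over $\mathcal F$, the moment $E|\min(\epsilon,0)|^{2+\lambda}$ is bounded for some $\lambda\in(0,1]$. Also uniformly, the density of $\epsilon$ is bounded above, bounded away from zero and Lipschitz on a fixed neighborhood of zero.
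\end{lemma}

\begin{proof}
We use the classical comparison by convex transformations (van Zwet, 1964). Let $q$ be the $\tau$th quantile and let $U$ be uniform on $(0,1)$. Given $Y\le q$, the excess $q-Y$ is distributed as $\tau g(U)/J(\tau)$, where
\[
g(u)=\int_u^1\frac{J(\tau)}{J(\tau t)}\,dt.
\]
Hence $\kappa=Eg(U)$ and $(1-\tau)\nu=Eg(U)^2/\kappa^2-1$. For the GPD, $g$ equals $g_\xi(u)=\int_u^1t^{-1-\xi}dt$. Its first two moments are $1/(1-\xi)$ and $2/\{(1-\xi)(1-2\xi)\}$, which give the stated values.

By \eqref{eq:class}, $g_{\xi_0}\le g\le g_{\xi_1}$. This bounds $\kappa$, and it bounds the moment of order $2+\lambda$ whenever $(2+\lambda)\xi_1<1$.

The ratios $g/g_{\xi_0}$ and $g_{\xi_1}/g$ are nonincreasing, because the ratios of their integrands are. Suppose that $G$ and $\tilde G$ are positive and decreasing with integral one, and that $G/\tilde G$ is nonincreasing. Then $G-\tilde G$ passes from nonnegative to nonpositive at some $u_*$, so
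\[
\int(G^2-\tilde G^2)=\int(G-\tilde G)\{G+\tilde G-G(u_*)-\tilde G(u_*)\}\ge0.
\]
Applying this to both pairs, after normalization, gives $\nu_0\le\nu\le\nu_1$.

Finally, the density of $\epsilon$ at its $u$th quantile is $\tau\kappa J(u)/J(\tau)$. By \eqref{eq:class}, $\log J$ is Lipschitz in $\log u$ with constant $3/2$. Restricting $u$ to $[\tau/2,\bar\tau)$ proves the last claim.
\end{proof}

The next lemma shows that two corners of $\mathcal K$ determine the worst case. With $s=1+\nu$, we will use the identities
\begin{align}
s\,h(t;\kappa,\nu)&=1+(\kappa st-1)^2/\nu,\label{eq:id1}\\
h(t;\kappa_1,\nu)-h(t;\kappa_0,\nu)&=(\kappa_1-\kappa_0)\,t\,\{(\kappa_0+\kappa_1)ts-2\}/\nu.\label{eq:id2}
\end{align}

\begin{lemma}\label{lem:cert}
(i) Let $w$ maximize $S(w)H(w)$, and let $t$ attain the minimum that defines $H(w)$. Then $0<w<1$, and on $\mathcal K$,
\begin{equation}\label{eq:cert}
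\frac{s}{S(w)}+\frac{h(t;\kappa,\nu)}{H(w)}\le2.
\end{equation}
(ii) Let $t_\Gamma=(\sqrt{\nu_0}+\sqrt{\nu_1})/(\gamma_1\sqrt{\nu_0}+\gamma_0\sqrt{\nu_1})$. Then $s\,h(t_\Gamma;\kappa,\nu)\le\Gamma$ on $\mathcal K$, with equality at $(\kappa_0,\nu_0)$ and $(\kappa_1,\nu_1)$. Moreover, $h_0'(t_\Gamma)<0<h_1'(t_\Gamma)$.
\end{lemma}

\begin{proof}
The definitions give $\nu_0\ge1/3$ and $\kappa_1/\nu_1\le\kappa_0/\nu_0$. Consider any $t$ for which $b_0=1-\gamma_0t$ and $b_1=\gamma_1t-1$ are both positive. Then $t>0$ and $b_0<1$. We first prove two implications.
\begin{itemize}
\item[(a)] If $(\kappa_0+\kappa_1)ts_1<2$, then $b_1^2/\nu_1<b_0^2/\nu_0$ and $\kappa_1b_1/\nu_1<\kappa_0b_0/\nu_0$.
\item[(b)] If $(\kappa_0+\kappa_1)ts_0>2$, then both conclusions of (a) are strictly reversed.
\end{itemize}
For (a), it suffices to note that $b_1<1-\kappa_0s_1t<b_0$. For (b), the hypothesis says that $\kappa_1s_0t>1+b_0$, so $\kappa_1/\kappa_0>(1+b_0)/(1-b_0)$. Put $d=\nu_1/\nu_0-1$. Since $\nu_0/s_0\ge1/4$,
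\[
b_1>(1+b_0)s_1/s_0-1\ge b_0+(1+b_0)d/4.
\]
It follows that $b_1/b_0>1+d/2\ge\sqrt{1+d}$, and that
\[
\frac{\kappa_1b_1}{\kappa_0b_0}>1+\frac{(1+b_0)^2}{4b_0(1-b_0)}\,d\ge1+d.
\]
This proves (b).

We turn to (i). By \eqref{eq:id1}, the product $SH$ equals one at $w=0$ and $w=1$, and it is at least $K>1$ at $w=1/2$. So the maximizer is interior. Since $h_j'(t)=2\kappa_j(\gamma_jt-1)/\nu_j$ and $\gamma_0<\gamma_1$, stationarity in $t$ gives $b_0,b_1>0$ and
\begin{equation}\label{eq:st1}
(1-w)\kappa_0b_0/\nu_0=w\kappa_1b_1/\nu_1.
\end{equation}
Stationarity in $w$ shows that $s_j/S+h_j/H$ is the same for $j=0$ and $j=1$. Its weighted average is two, so equality holds in \eqref{eq:cert} at both points $(\kappa_j,\nu_j)$. Multiplying by $Hs_j$ and using \eqref{eq:id1} gives $R(s_j/S-1)^2+b_j^2/\nu_j=R-1$. Therefore, with $C=R(s_1-s_0)^2/S^2$,
\begin{equation}\label{eq:st2}
Cw^2+b_0^2/\nu_0=C(1-w)^2+b_1^2/\nu_1.
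\end{equation}
In case (a), \eqref{eq:st1} forces $w>1/2$, and both terms on the left of \eqref{eq:st2} exceed their counterparts on the right. In case (b), it forces $w<1/2$, and both terms are smaller. Neither case can occur.

By \eqref{eq:id2}, the left side of \eqref{eq:cert} is therefore no larger at $(\kappa_1,\nu_0)$ than at $(\kappa_0,\nu_0)$, and no larger at $(\kappa_0,\nu_1)$ than at $(\kappa_1,\nu_1)$. It is convex in each of $\kappa$ and $\nu$, so its maximum over $\mathcal K$ is at a corner. This proves (i).

At $t_\Gamma$, direct substitution gives $b_0,b_1>0$ and $b_0^2/\nu_0=b_1^2/\nu_1=\Gamma-1$. Cases (a) and (b) are again excluded. The function $sh$ is also convex in each variable, so the same argument proves (ii).
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
The matrix inequalities are invariant under linear reparametrization, so we take $A=I$ in proving them. Put $\mathbf S=E(s\tX\tX')$, so that $V_g=c_\tau\mathbf S$. The inequality $V_o\le V_g$ is the Gauss--Markov inequality.

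By the Schur complement formula, $b'V_*^{-1}b$ is the minimum of \eqref{eq:info} over $a$. The integrand in \eqref{eq:info} is at least $(\tX'b)^2/s$, so $V_*\le V_o$. Taking $a=tb$ instead gives, for every $t$,
\[
c_\tau V_*^{-1}\le E\{h(t;\kappa,\nu)\tX\tX'\}.
\]
Lemma~\ref{lem:cert}(ii) now yields $V_*^{-1}\le\Gamma V_o^{-1}$. Lemma~\ref{lem:cert}(i) and the scalar inequality $2-x\le1/x$ yield
\[
c_\tau V_*^{-1}\le H(2I-\mathbf S/S)\le HS\,\mathbf S^{-1}=R\,c_\tau V_g^{-1}.
\]
Next, let $H_o(w)=(1-w)/s_0+w/s_1$, so that $K=S(\frac12)H_o(\frac12)$. The inequality $(s-s_0)(s_1-s)\ge0$ is equivalent to $s/S(\frac12)+s^{-1}/H_o(\frac12)\le2$. The same matrix argument gives $V_o^{-1}\le KV_g^{-1}$.

(i) Put $\Sigma=E(\X\X')$. The range of a nonatomic finite-dimensional vector measure is convex (Lyapunov's theorem). Hence, for each $w$, some set $\mathcal X$ satisfies $E\{\X\X'I(\X\in\mathcal X)\}=w\Sigma$. Let $Y$ have the GPD with index $\xi_1$ on $\mathcal X$ and index $\xi_0$ elsewhere, in both cases with quantile $0$ and ES $-1$. Then
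\begin{equation}\label{eq:two}
V_g=c_\tau S(w)\Sigma^{-1},\qquad V_o=c_\tau\Sigma^{-1}/H_o(w),\qquad V_*=c_\tau\Sigma^{-1}/H(w).
\end{equation}
Thus $R$ and $K$ are attained. By Lemma~\ref{lem:cert}(ii), there is a $w$ for which $t_\Gamma$ is the minimizer defining $H(w)$. For this $w$ we have $H(w)=\Gamma H_o(w)$.

(ii) From \eqref{eq:const}, $\Gamma-1<1/\nu_0\le3(1-\tau)$. As $\xi_1\uparrow1/2$, we have $\gamma_1\sim2\nu_1\to\infty$. Hence $\Gamma-1\to1/\nu_0$ and $R\ge K\to\infty$.

(iii) Put $c=1-\tau$. Substitution gives the stated value of $K$, and
\[
S(w)H(w)-1=\frac{w(1-w)\{9c^2+21c+4+(12+6c)w\}}{3\{1+3c+(3+c)w\}},\qquad
\Gamma-1=\frac{c(3c+5)^2}{\{2\sqrt3(c+1)+3c+1\}^2}.
\]
Both expressions increase with $c$. For the first, with $0<w<1$, the derivative has the sign of $(1+3w)(9+2w+18c)+9c^2(3+w)$. For the second, the logarithmic derivative is $1/c+2/(c+5/3)-2/(c+a)$, where $a=(2\sqrt3+1)/(2\sqrt3+3)>2/3$. This exceeds $1/c-6/(7c)>0$. Setting $c=1$ gives the limits.

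Finally, $R<8/5$ follows if $u(w)=18-67w+40w^2+45w^3$ is positive on $[0,1]$. We have $u(7/15)=4/225$, $u'(7/15)=-4/15$ and $u''\ge80$. Hence $u\ge4/225-1/2250>0$.
\end{proof}

From now on, $\tO$ and $\tO_p$ denote orders up to a power of $\log n$. Assumption A1 implies $p=\tO(1)$, so entrywise bounds of this kind also hold in norm. By A1, A2 and Lemma~\ref{lem:tail}, the eigenvalues of $\Sigma$, $A$, $\mathcal I$, $V_*$, $V_o$ and $V_g$ are bounded away from zero and infinity.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $\rho_\tau$ be the check loss, and let $u_i=Y_i-\X_i'\bt^q$. The identity of Knight (1998) reads
\begin{equation}\label{eq:knight}
\rho_\tau(u-z)-\rho_\tau(u)=-\tau z\,m_1(u)+k(u,z),\qquad k(u,z)=\int_0^z\{I(u\le y)-I(u\le0)\}\,dy,
\end{equation}
where $0\le k(u,z)\le|z|I(|u|\le|z|)$.

Put $r_n=n^{-1/2}(\log n)^{M+1}$. By Lemma~\ref{lem:tail}, the expected excess check loss at distance $r_n$ from $\bt^q$ is at least a constant times $r_n^2$. By symmetrization and contraction, the empirical excess loss differs from its mean by $O_p\{r_n(E\|\X\|^2/n)^{1/2}\}=o_p(r_n^2)$, uniformly on the ball of radius $r_n$. Convexity gives $\|\hat\bt^q-\bt^q\|\le r_n$ with probability tending to one.

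Write $z_i=\X_i'(\hat\bt^q-\bt^q)$ and $\phi_i=\phi(\X_i)$. Since $\hat Y_i=Y_i-\rho_\tau(u_i-z_i)/\tau$,
\[
\hat Y_i-\X_i'\bt^e=\phi_im_+(\epsilon_i)+z_im_1(\epsilon_i)-k(u_i,z_i)/\tau.
\]
We have $\max_i|z_i|=\tO_p(n^{-1/2})$, so the density bound gives $n^{-1}\sum_ik(u_i,z_i)=\tO_p(n^{-1})$. For bounded nonrandom $\omega$, the centered average $n^{-1}\sum_i\omega(\X_i)\X_i\X_i'm_1(\epsilon_i)$ is $\tO_p(n^{-1/2})$. Consequently,
\begin{equation}\label{eq:lin}
\frac1n\sum_i\omega(\X_i)\X_i(\hat Y_i-\X_i'\bt^e)=\frac1n\sum_i\omega(\X_i)\X_i\phi_im_+(\epsilon_i)+\tO_p(n^{-1}).
\end{equation}
Taking $\omega=1$ shows that $\bar\bt^e-\bt^e=\tO_p(n^{-1/2})$. Thus, uniformly in $i$,
\[
\hat\omega_i=\phi_i^{-2}-2\phi_i^{-3}\X_i'\Delta+\tO_p(n^{-1}),\qquad \Delta=(\hat\bt^q-\bar\bt^e)-(\bt^q-\bt^e)=\tO_p(n^{-1/2}).
\]
Replacing $\omega(\X_i)=\phi_i^{-2}$ by $\hat\omega_i$ changes the left side of \eqref{eq:lin} by $\tO_p(n^{-1})$. Indeed, $\Delta$ multiplies a centered average plus terms of order $\tO(\max_i|z_i|)$. Since $\hat A=A+\tO_p(n^{-1/2})$,
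\[
\hat\bt^e-\bt^e=A^{-1}\frac1n\sum_i\tX_im_+(\epsilon_i)+\tO_p(n^{-1}).
\]
Every unit linear combination of the summands has a bounded moment of order $2+\lambda$, so Lyapunov's central limit theorem applies.

The middle matrix of $\hat V$ equals $n^{-1}\sum_i\tX_i\tX_i'm_+(\epsilon_i)^2+\tO_p(n^{-1/2})$. By the von Bahr--Esseen inequality, this average differs from its mean by $\tO_p(n^{-\lambda/(2+\lambda)})$.
\end{proof}

Theorems~\ref{thm:const} and~\ref{thm:clt} prove achievability in Theorem~\ref{thm:minimax}(i). To see this, apply Theorem~\ref{thm:clt} along laws that approach the relevant supremum or infimum. If $V_g\le rB$, the standardized error has limiting covariance at most $rI$. Also, $\|\bt_2^e\|_B^2\ge\zeta$ implies that the noncentrality of $T_n$ is at least $\zeta/r$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(iii)]
Take any sequence of laws in $\mathcal P_n$. Let $n_1=\lceil\max\{(nN_n)^{1/2},n/\log n\}\rceil$, so that $N_n=o(n_1)$ and $n_1=o(n)$. Split the sample into blocks of sizes $n_1$, $n_1$ and $n-2n_1$. In each step we condition on the earlier blocks.

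On the first block, compute the unweighted two-step estimator $\tilde\bt$ of $\bt=(\bt^q,\bt^e)$. Its error is $\tO_p(n^{-1/2})$. Put $\tilde\phi(x)=\max\{x'(\tilde\bt^q-\tilde\bt^e),1/n\}$ and $\tilde\epsilon=(Y-\X'\tilde\bt^q)/\tilde\phi(\X)$. Given $\X$, the variable $\tilde\epsilon$ is an affine function of $\epsilon$ whose coefficients differ from those of the identity by $\tO_p(n^{-1/2})$, uniformly in $\X$.

Suppose that the second block has $L_x\ge1$ observations at $x$, and write $k_b(y)=I(|y|\le b)/(2\tau b)$. Let $\tilde\kappa(x)$ be their average of $k_b(\tilde\epsilon)$ with $b=L_x^{-1/4}$. Let $\tilde\nu(x)$ be their average of $m_+(\tilde\epsilon)^2/c_\tau-1$. Project the pair onto $\mathcal K$, and use $(\kappa_0,\nu_0)$ if $L_x=0$.

By Lemma~\ref{lem:tail} and the Chebyshev and von Bahr--Esseen inequalities, the errors tend to zero in probability as $n,L_x\to\infty$, with bounds that do not depend on $x$. The points with $EL_x\le(n_1/N_n)^{1/2}$ have total mass at most $(N_n/n_1)^{1/2}\to0$. Hence $\tilde\kappa$ and $\tilde\nu$ are consistent in $L^2(\mu_n)$.

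Put $\mathbf m=(m_1,m_2)'$ and
\[
D(x;\kappa,\phi)=\frac1\phi\begin{pmatrix}\kappa x'&0\\-\kappa x'&x'\end{pmatrix},\qquad
\Pi(x)=c_\tau^{-1}D(x;\tilde\kappa,\tilde\phi)'\operatorname{diag}(1,1/\tilde\nu).
\]
Let $\mathbb P_n$ denote the average over the third block, and define
\[
\hat G=\mathbb P_n\big[\Pi(\X)\,D\{\X;k_{n^{-1/4}}(\tilde\epsilon),\tilde\phi\}\big],\qquad
\check\bt=\tilde\bt+\hat G^{-1}\mathbb P_n\{\Pi(\X)\mathbf m(\tilde\epsilon)\}.
\]
Let $G=E\{\Pi(\X)D(\X;\kappa,\phi)\}$. The Lipschitz density and \eqref{eq:knight} give
\begin{gather*}
\hat G-G=\tO_p(n^{-1/4}),\qquad E\|\mathbf m(\tilde\epsilon)-\mathbf m(\epsilon)\|^2=\tO_p(n^{-1/2}),\\
E\{\mathbf m(\tilde\epsilon)\mid\X\}=D(\X;\kappa,\phi)(\bt-\tilde\bt)+\tO_p(n^{-1}).
\end{gather*}
For any function $e$, A1 implies $\|E\{e(\X)\X\X'\}\|\le\{M\,Ee(\X)^2\}^{1/2}$. Therefore $G$ and $\operatorname{Var}\{\Pi\mathbf m(\epsilon)\}$ both equal $\mathcal I+o_p(1)$ in operator norm. Chebyshev's inequality now yields
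\[
\check\bt-\bt=G^{-1}\mathbb P_n\{\Pi(\X)\mathbf m(\epsilon)\}+\tO_p(n^{-3/4}).
\]
By the conditional Lyapunov theorem, $\sqrt n\,V_{*,22}^{-1/2}(\check\bt_2^e-\bt_2^e)$ is asymptotically standard normal. The symmetrized block of $\hat G^{-1}$ for $\bt_2^e$ consistently estimates $V_{*,22}$. This estimator and its Wald test achieve the factor one.
\end{proof}

\subsection{Proofs of the lower bounds}

Choose $\xi_0<\xi_0'<\xi_1'<\xi_1$. Let $f_j$ be the GPD density with index $\xi_j'$, quantile $0$ and ES $-1$, and let $E_j$ denote expectation under $f_j$. In this subsection, $\kappa_j$, $\nu_j$, $S$, $H$ and $H_o$ are computed from $\xi_0'$ and $\xi_1'$.

We need to perturb both densities within $\mathcal F$ so that their quantiles and their ES remain exactly equal. Choose smooth probability densities $\psi_1,\psi_2,\psi_3$ with compact supports in the interior of the supports of both $f_j$. The first two are supported in $(-\infty,0)$ and have different means. The third is supported in $(0,\infty)$. Put
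\[
\mathbf a_q(y)=\big(1,\ I(y\le q),\ yI(y\le q)\big)',\qquad\boldsymbol\psi=(\psi_1,\psi_2,\psi_3)'.
\]
The matrix $\Psi=\int\mathbf a_q\boldsymbol\psi'$ is invertible and does not depend on $q$ near zero. For $t\in\mathbb R$ and $g_j\in L^2(f_j)$, define
\begin{equation}\label{eq:score}
\ell_j=g_j+\frac{\boldsymbol\psi'\Psi^{-1}\mathbf r_j}{f_j},\qquad
\mathbf r_j=(0,-\tau\kappa_jt,\tau)'-E_j(g_j\mathbf a_0).
\end{equation}
The map $g_j\mapsto\ell_j$ is continuous on $L^2(f_j)$.

\begin{lemma}\label{lem:path}
Suppose that $g_j$ is smooth with compact support. For all small $|\delta|$, there is a law in $\mathcal F$ with quantile $t\delta$, ES $\delta-1$ and density $f_{j,\delta}=f_j(1+e_\delta)$, where
\[
\sup_y|e_\delta(y)-\delta\ell_j(y)|=O(\delta^2).
\]
Its values of $(\phi,\kappa,\nu)$ tend to $(1,\kappa_j,\nu_j)$ as $\delta\to0$. If $\xi_1\le0$, the density is log-concave.
\end{lemma}

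\begin{proof}
Set
\[
f_{j,\delta}=f_j(1+\delta g_j)+\boldsymbol\psi'\Psi^{-1}\mathbf r(\delta),\qquad
\mathbf r(\delta)=\big(1,\tau,\tau(\delta-1)\big)'-\int\mathbf a_{t\delta}f_j(1+\delta g_j).
\]
Then $\int\mathbf a_{t\delta}f_{j,\delta}=(1,\tau,\tau(\delta-1))'$, which gives the required mass, quantile and ES. The function $\mathbf r$ is smooth near zero and vanishes at zero. Its derivative there is $\mathbf r_j$, because $f_j(0)=\tau\kappa_j$. This proves the expansion, positivity, and the convergence of $(\phi,\kappa,\nu)$.

The function $e_\delta$ is supported in a fixed compact set, and it and its first two derivatives are $O(\delta)$. For the GPD, $F_j/f_j$ is affine on the support, and hence bounded on that compact set. With primes denoting derivatives in $y$, we therefore have, uniformly on the support,
\[
\frac{F_{j,\delta}f_{j,\delta}'}{f_{j,\delta}^2}
=\frac{F_{j,\delta}}{F_j(1+e_\delta)}\Big\{\frac{F_jf_j'}{f_j^2}+\frac{F_j}{f_j}\frac{e_\delta'}{1+e_\delta}\Big\}
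=\frac{F_jf_j'}{f_j^2}+O(\delta).
\]
The index of $f_j$ is interior to $[\xi_0,\xi_1]$, so \eqref{eq:class} holds for small $|\delta|$.

If $\xi_1\le0$, then $f_j(y)\propto(y-y_0)^a$ on a bounded interval, with $a>0$. The second derivative of $\log f_j$ is then bounded above by a negative constant, and the perturbation preserves concavity.
\end{proof}

We use two standard results for experiments indexed by $b\in\mathbb R^{p_2}$ that are locally asymptotically normal with information $\iota I_{p_2}$. First, for any estimators $\hat b$ and any loss $L$, the supremum over finite sets of $b$ of $\liminf_n\max_bE_bL(\|\hat b-b\|)$ is at least $EL(\|N\|/\sqrt\iota)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). Second, a pointwise limit of power functions is a power function in the Gaussian limit experiment (van der Vaart, 1998, Theorem 15.1). In that experiment, the chi-square test is maximin: the infimum of the power of a level $\alpha$ test over the sphere $\|b\|=a$ is at most $P\{\chi^2_{p_2}(\iota a^2)>x_\alpha\}$ (Lehmann and Romano, 2005, Chapter 8).

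\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}(i) and (ii)]
Assume $n\eta_n=O(1)$. Fix $w\in(0,1)$, $t\in\mathbb R$ and smooth compactly supported functions $g_0,g_1$. Put $w_0=1-w$, $w_1=w$ and $\bar f=\sum_jw_jf_j$, and define
\[
\bar\ell=\sum_jw_jf_j\ell_j/\bar f,\qquad
\iota_{\rm mix}=\int\bar\ell^2\bar f,\qquad
\iota_{\rm lab}=\sum_jw_jE_j\ell_j^2.
\]
By Jensen's inequality, $\iota_{\rm mix}\le\iota_{\rm lab}$. Also $\iota_{\rm mix}>0$, because \eqref{eq:score} gives $E_j(\ell_jm_+)=1$.

\emph{Step 1: a prior on the model.} Let $\bar\eta_n=\eta_n+n^{-2}$. Partition the bounded support of $\mu_n$ into finitely many cells of mass at most $\bar\eta_n$. Sufficiently small cubes will do, since otherwise compactness would produce an atom of mass at least $\bar\eta_n$. Give the cells independent Bernoulli$(w)$ labels, and let $j(x)$ be the label of the cell containing $x$.

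Let $C$ be the matrix that selects the last $p_2$ coordinates. Put $\Omega=C\Sigma^{-1}C'$ and $v(x)=\Omega^{-1/2}C\Sigma^{-1}x$, so that $E\{v(\X)v(\X)'\}=I_{p_2}$. Given the labels and $b\in\mathbb R^{p_2}$, let $Y$ have conditional density
\[
f_{j(x),\delta(x)},\qquad\delta(x)=v(x)'b/\sqrt n=\tO(n^{-1/2}).
\]
Its quantile $t\delta(x)$ and its ES $\delta(x)-1$ are exactly linear in $x$. By Lemma~\ref{lem:path}, for fixed $b$ and large $n$ this law belongs to $\mathcal P_n$ for every labeling. It has $\bt_2^e=\Omega^{1/2}b/\sqrt n$.

\emph{Step 2: the benchmarks.} The labels are independent, so
\[
E\Big\|\int\{j(x)-w\}xx'\,d\mu_n(x)\Big\|_F^2=\tO(\bar\eta_n)\to0.
\]
Together with Lemma~\ref{lem:path}, this shows that \eqref{eq:two} holds up to errors that vanish in operator norm, in probability under the prior. Write $H_B=H(w)$ if $B=V_*$, and $H_B=H_o(w)$ if $B=V_o$. Then, uniformly in $d$,
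\begin{equation}\label{eq:norm}
\|d\|_B^2=\{1+o_p(1)\}\,\frac{H_B}{c_\tau}\,\|\sqrt n\,\Omega^{-1/2}d\|^2.
\end{equation}

\emph{Step 3: the experiment.} Fix $0<\pi<\liminf_n(1-\bar\eta_n)^{n-1}$. If observation $i$ is alone in its cell, and that cell has mass $a$, declare the observation hidden with probability $\pi/(1-a)^{n-1}$, using an independent uniform variable. No other observation is hidden. Thus $P(i\text{ is hidden}\mid\X_i)=\pi$.

Reveal to the statistician which observations are hidden, together with the labels of all the others. A lower bound for this enlarged experiment also holds for the original one. The law of the covariates and the revealed information does not depend on $b$. Given these variables, the responses are independent. Their densities are $\sum_jw_jf_{j,\delta(\X_i)}$ for hidden observations and $f_{j(\X_i),\delta(\X_i)}$ for the rest.

Let $\dot\ell_i$ be the corresponding score, either $\bar\ell(Y_i)$ or $\ell_{j(\X_i)}(Y_i)$. Under $b=0$, the scores are bounded and conditionally centered. The conditional covariance of $\Delta_n=n^{-1/2}\sum_iv(\X_i)\dot\ell_i$ has expectation $\iota I_{p_2}$, where
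\[
\iota=\pi\iota_{\rm mix}+(1-\pi)\iota_{\rm lab}.
\]
Each entry of this conditional covariance has variance $\tO(1/n)$. For the contribution of the labels, this holds because the expected sum of squared cell counts is at most $n+n^2\bar\eta_n=O(n)$. After averaging over labels, changing one covariate and its uniform variable alters at most three summands, each of size $\tO(1/n)$. The Efron--Stein inequality then bounds the remaining variance. By the conditional central limit theorem, $\Delta_n\overset d\to N(0,\iota I_{p_2})$.

The $i$th likelihood ratio equals $1+\delta(\X_i)\dot\ell_i+\tO(1/n)$, and the remainder is conditionally centered. Expanding the logarithm, the log likelihood ratio of $b$ to $0$ is
\[
b'\Delta_n-\iota\|b\|^2/2+o_p(1).
\]
The enlarged experiment is therefore locally asymptotically normal.

\emph{Step 4: an unavoidable factor.} A supremum over $\mathcal P_n$ is at least the average under the prior. Apply the first standard result to $\hat b=\sqrt n\,\Omega^{-1/2}U_n$, and use \eqref{eq:norm}. This gives the estimation bound with the factor
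\begin{equation}\label{eq:factor}
r=\frac{H_B}{c_\tau\{\pi\iota_{\rm mix}+(1-\pi)\iota_{\rm lab}\}}.
\end{equation}

For tests, every law with $b=0$ satisfies $H_0$, so the test has asymptotic level $\alpha$ in the enlarged experiment. Take $\zeta'>\zeta$ and consider the sphere $\|b\|^2=c_\tau\zeta'/H_B$. For each $b$ on this sphere, \eqref{eq:norm} gives $\|\bt_2^e\|_B^2\ge\zeta$ with prior probability tending to one. So $\beta_n(\zeta)$ is at most the average power at $b$, plus $o(1)$.

From any subsequence, extract a further one along which the average powers converge at zero and on a countable dense subset of the sphere. Gaussian power functions are continuous, so the second standard result gives
\[
\limsup_n\beta_n(\zeta)\le P\{\chi^2_{p_2}(\zeta'/r)>x_\alpha\}.
\]
Let $\zeta'\downarrow\zeta$. Thus \eqref{eq:factor} is unavoidable.

A limit of unavoidable factors is unavoidable, and smooth compactly supported functions are dense in $L^2(f_j)$. Hence \eqref{eq:factor} is unavoidable for all $g_j\in L^2(f_j)$.

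\emph{Step 5: part (i).} Take
\[
g_0=g_1=g=\frac{m_+}{c_\tau S(w)},\qquad t=\frac1{S(w)\sum_jw_j\kappa_j}.
\]
Under $\bar f$, we have $Eg=0$, $E(gm_1)=1/S(w)$ and $E(gm_+)=1$. Equivalently, $E(g\mathbf a_0)=(0,-\tau/S(w),\tau)'$. It follows that $\sum_jw_j\mathbf r_j=0$, so the corrections in \eqref{eq:score} cancel in the mixture. Therefore $\bar\ell=g$ and $\iota_{\rm mix}=1/\{c_\tau S(w)\}$.

Since $n\eta_n\to0$, we may let $\pi\uparrow1$, and \eqref{eq:factor} becomes $S(w)H_B$. Maximize over $w$ when $B=V_*$, and take $w=1/2$ when $B=V_o$. Letting $\xi_j'\to\xi_j$ gives $R$ and $K$.

\emph{Step 6: part (ii).} Take $w=1/2$, and let $t>0$ attain the minimum defining $H(w)$. Put
\[
g_j=\{\kappa_jt\,m_1+(1-\kappa_jt)m_2/\nu_j\}/c_\tau.
\]
Then $E_jg_j=0$, $E_j(g_jm_1)=\kappa_jt$ and $E_j(g_jm_+)=1$. Thus $\mathbf r_j=0$, $\ell_j=g_j$ and $\iota_{\rm lab}=H(w)/c_\tau$.

Just to the right of zero, both densities are positive, and the two scores take the different values $\kappa_jt/c_\tau$. Jensen's inequality is therefore strict, so $\iota_{\rm mix}<\iota_{\rm lab}$. As $\pi>0$, the factor \eqref{eq:factor} exceeds one for $B=V_*$.

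When $\xi_1\le0$, every conditional density in the support of these priors is log-concave by Lemma~\ref{lem:path}. This proves the last assertion of the theorem.
\end{proof}

\end{document}
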